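\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title[Hidden variables and inconsistent model selection]{Hidden Variables Can Make Routine Bayesian Model Selection Reject the True Graph on a Dense Set of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Statistically equivalent Bayesian networks with different hidden variables can have different marginal likelihoods, and a natural response is to average over all of them. We show that this average can converge to the wrong answer. Give positive prior weight to every discrete network with $p$ binary observed variables, let the number of hidden variables have all exponential moments finite, and use BDeu priors with effective sample size $\beta$. Suppose that the true graph has at least $\beta+2$ vertices which are pairwise non-adjacent in its moral graph. Then, at every strictly positive distribution with dyadic probability tables, the total posterior probability of the networks entailing the independences of this graph tends to zero. Its lower limit is zero for Baire-generic tables, although its limit is one for Lebesgue-almost all tables. The cause is that, at a dyadic point, hidden variables can reduce the coefficient of $\log n$ in the penalty of the saturated model from $(2^p-1)/2$ to less than $1+\beta/2$. For prior densities bounded and bounded away from zero, we reduce this coefficient to $O(\ell)$ at all positive distributions with $\ell$-bit probabilities, which is the optimal order when $\ell=O(p)$. All results are asymptotic in the sample size $n$.
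\end{abstract}

\maketitle

\section{Introduction}

One of the main reasons for trusting Bayes factors is that they eventually discard superfluous structure. For discrete Bayesian networks in which every variable is observed, this is a theorem. With the usual priors, the marginal likelihood of a true model of dimension $d$ carries the penalty $\frac d2\log n$ of \citet{schwarz}. Consequently, at every strictly positive distribution which is faithful to a graph, the posterior concentrates on the equivalence class of that graph \citep{haughton,ghkm,chickering}.

When hidden variables are admitted, one family of distributions is described by many networks. \citet{zs} pointed out that routine priors score these networks differently, so that the preference between two models depends on the class in which they are embedded. They regarded this as a violation of the \emph{independence of irrelevant alternatives}. In their example, placing $k$ hidden variables between two independent binary variables changes the log Bayes factor by $k\log\log n$. They suggested that the difficulty is present throughout graphical modelling, and the first remedy they considered was to average over the possible embeddings.

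In that example the leading term $\frac12\log n$ is untouched, and the smaller true model still wins in the end. One might therefore hope that the choice of embedding only affects how quickly the right answer is reached. Two questions have to be settled. How much of the penalty of a model can be removed by hidden variables which leave the model unchanged? And if all embeddings of all models compete together, so that nobody chooses among them, does the posterior find the true independences?

We show that almost the whole penalty can be removed, and that the answer to the second question is negative. Consider the standard conjugate prior, known as BDeu \citep{buntine,hgc}, with effective sample size $\beta$. For each strictly positive rational distribution of $p$ binary variables, the saturated model has an embedding whose penalty at that distribution is less than $\frac12(\beta+3)\log n$, whatever the value of $p$. For dyadic probability tables, $3$ can be replaced by $2$. On the other hand, a network entailing that $s$ variables are pairwise independent given all the other observed variables pays at least $\frac s2\log n$. We prove this with a constant depending on the network only through its number of vertices. The bound therefore survives averaging over all networks, provided that the number of hidden variables has a light prior tail, for example a Poisson one.

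Thus for $\beta=1$, and data from three independent fair coins, the averaged posterior becomes certain that the coins are dependent. More generally, for any true graph with three childless vertices, it suffices that one entry in the table of each of them is dyadic. The graph is then rejected for almost all values of its other parameters. By the argument of \citet{doob}, the set on which selection fails is Lebesgue null. We show that it is nevertheless dense, and indeed residual. The latter is the kind of generic inconsistency found by \citet{freedman} on infinite sample spaces. Here the sample space is finite and the parameter priors are the default ones.

It is well known that hidden variables can lower the penalty below the effective dimension proposed by \citet{ghm}. The general theory is due to \citet{watanabe}. Exact penalties were found for naive Bayes models by \citet{rg}, and for latent trees by \citet{zwiernik} and \citet{dlwz}; see also \citet{dp}. These papers compute the penalty of a given parametrisation, whereas we bound it over all networks describing a model. BDeu is also known to behave badly in the presence of deterministic relations \citep{suzuki}, but our true distributions are strictly positive. The closest precedent for our mechanism is the observation of \citet[Section 7.1]{mt} that error correction in a Turing machine bounds the learning coefficient of its noisy version.

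Error correction allows us to show that the collapse of the penalty is not peculiar to BDeu. Suppose that prior densities are bounded and bounded away from zero, as is assumed in deriving BIC. Then a single embedding of the saturated model has penalty $O(\ell)\log n$ at every positive distribution whose probabilities have $\ell$ binary digits. For $\ell=2p$ this is exponentially smaller than the BIC penalty, although most of these distributions need exponentially many bits to describe.

Section \ref{sec:example} fixes notation and exhibits the phenomenon for two variables. Section \ref{sec:conjugate} contains the main theorem, on averaging with conjugate priors. Section \ref{sec:diffuse} treats bounded priors, and Section \ref{sec:discussion} discusses the scope of the results. All proofs are collected in the Appendix.

\section{The running example}\label{sec:example}

Throughout, the observed variables $X_1,\dots,X_p$ are binary. A \emph{network} $F$ is a finite directed acyclic graph on these variables and $h(F)\ge0$ hidden ones. Each hidden variable has a specified finite number of states, at least two. The parameters are the conditional probability tables, which have one \emph{row} for each configuration of the parents. The \emph{model} $M(F)$ is the resulting set of distributions $P$ on $\{0,1\}^p$. We call $F$ a \emph{formulation} of $M(F)$. The \emph{saturated} model consists of all distributions. Hidden vertices with no observed descendant are always deleted. The class $\F$ of all networks is countable.

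We use two kinds of prior. Under BDeu with effective sample size $\beta>0$, all rows are independent. For a vertex with $r$ states and $Q$ rows, each row is Dirichlet with all parameters equal to $\beta/(rQ)$. The uniform setting of \citet{zs} is the case $\beta=4$. A prior is \emph{diffuse} if its density is bounded and bounded away from zero on the whole parameter space. In both cases, $\Pi_F$ denotes the induced law of $P$.

The data $X^{(1)},X^{(2)},\dots$ are independent draws from a strictly positive distribution $q$. Let $\mathcal B(q,\eps)$ be the $\ell_1$ ball of radius $\eps$ about $q$. For a finite measure $\Pi$ on distributions, put
\[
Z_n(\Pi)=\int\prod_{j=1}^n\frac{P(X^{(j)})}{q(X^{(j)})}\,\Pi(dP).
\]
Bayes factors are ratios of these quantities. The following standard fact is proved in Section \ref{app:mass}.

\begin{lemma}\label{lem:mass}
If $\Pi(\mathcal B(q,\eps))\ge c\,\eps^a$ for some $c>0$ and all small $\eps$, then $Z_n(\Pi)\ge n^{-a/2-o(1)}$ almost surely. If $\Pi(\mathcal B(q,\eps))=O(\eps^a)$, then $Z_n(\Pi)\le n^{-a/2+o(1)}$ almost surely.
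\end{lemma}

So the leading term of the penalty of $F$ is $\lambda_F(q)\log n$, where
\[
\lambda_F(q)=\lim_{\eps\to0}\frac{\log\Pi_F(\mathcal B(q,\eps))}{2\log\eps}
\]
is the \emph{learning coefficient} of \citet{watanabe}. We do not need the existence of this limit: our upper bounds hold for the upper limit and our lower bounds for the lower limit.

Now let $p=2$ and let $q$ be uniform. Without hidden variables, the independence model has $\lambda=1$ and the saturated model has $\lambda=3/2$. The hidden chains of \citet{zs} preserve both values. Consider instead the network in Figure \ref{fig:example}. It is a formulation of the saturated model, because $X_1$ may copy $U_2$ and $X_2$ may depend on $U_2$ arbitrarily.

\begin{figure}[h]
\centering
\begin{tikzpicture}[obs/.style={circle,fill=black,minimum size=5pt,inner sep=0pt},hid/.style={circle,draw,minimum size=5pt,inner sep=0pt}]
\node[hid] (a) at (0,1) [label=above:$U_1$] {};
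\node[hid] (b) at (2,1) [label=above:$U_2$] {};
\node[hid] (c) at (4,1) [label=above:$U_3$] {};
\node[obs] (x) at (1,0) [label=below:$X_1$] {};
\node[obs] (z) at (3,0) [label=below:$X_2$] {};
\draw[-latex] (a) to (x); \draw[-latex] (b) to (x);
\draw[-latex] (b) to (z); \draw[-latex] (c) to (z);
\end{tikzpicture}
\caption{A formulation of the saturated model with three hidden coins.}\label{fig:example}
\end{figure}

Suppose that $X_1=U_1+U_2$ and $X_2=U_2+U_3$ modulo two, and write $b_j=\E(-1)^{U_j}$. The three non-trivial Fourier coefficients of $P$ are then $b_1b_2$, $b_2b_3$ and $b_1b_3$. Hence $P$ is within $O(\eps)$ of $q$ as soon as each $|b_j|\le\eps^{1/2}$, which has prior probability of order $\eps^{3/2}$. We also need the eight rows of $X_1$ and $X_2$ to be within $\eps$ of their deterministic values. Under BDeu each of these events has probability of order $\eps^{\beta/8}$. Therefore
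\begin{equation}\label{eq:example}
\lambda_F(q)\le\frac34+\frac\beta2 .
\end{equation}
If $\beta<1/2$, the Bayes factor against the true independence model tends to infinity at least as fast as a power of $n$.

The gain comes from the coins: three inaccurate coins produce two accurate bits more cheaply than two accurate coins do. The independence model cannot make this saving, because its two variables cannot share a coin. With more variables the saving grows. The cost of the deterministic rows grows too, but in the next section we remove this growth.

\section{Conjugate selection over all embeddings}\label{sec:conjugate}

In this section every network has the BDeu prior with the same $\beta$. Let $G$ be a directed acyclic graph on the observed variables. A positive $q\in M(G)$ is determined by its \emph{table entries}
\[
q_{v,a}=q(X_v=1\mid X_{\pa(v)}=a).
\]
They range over $(0,1)^{d(G)}$, where $d(G)=\sum_v2^{|\pa(v)|}$, and $\lambda_G(q)=d(G)/2$. Our first result says that any number of rational entries can be obtained for one fixed price.

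\begin{proposition}\label{prop:collapse}
Let $m\ge2$ be an integer. Put $\gamma=\beta+2$ if $m$ is a power of two, and $\gamma=\beta+3$ otherwise.
\begin{enumerate}
\item[(a)] The saturated model has a formulation $F^*$, depending only on $G$, $m$ and $\beta$, such that
\[
2\lambda_{F^*}(q)<d(G)-r+\gamma
\]
whenever $q\in M(G)$ is positive and $r$ of its table entries are multiples of $1/m$.
\item[(b)] The model $M(G)$ has a formulation $F$ such that $2\lambda_F(q)<p\gamma$ whenever $q\in M(G)$ is positive and all its table entries are multiples of $1/m$.
\end{enumerate}
\end{proposition}

Section \ref{app:collapse} gives the construction. It replaces the three coins by a linear code, as in the bit extraction problem of \citet{chor}. It also gives every table that must be deterministic a further hidden parent with many states. If that parent is nearly constant, only a small fraction of the rows is ever used, and the remaining rows need no adjustment. The ease of emptying states under small Dirichlet parameters is familiar from overfitted mixtures \citep{rm}.

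Part (b) shows how much power lies in the choice of embedding. Let $q\in M(G)$ be positive and rational, with $d(G)\ge p(\beta+3)$. Then \emph{every} directed acyclic graph whose model contains $q$ has a formulation which eventually beats $G$, however many spurious arrows it has.

It may be objected that the true model should be allowed hidden variables as well. Let
\[
\F_G=\{F\in\F:\ M(F)\subseteq M(G)\}
\]
be the class of all networks that entail the independences of $G$. Recall that the \emph{moral graph} of $G$ joins two vertices if they are adjacent or have a common child. For $x\in\{0,1\}^p$, let $x^i$ be $x$ with its $i$th coordinate flipped, and put
\[
c_i(P)=\frac{P(x)}{P(x)+P(x^i)} .
\]
This is the probability that $X_i=x_i$, given that the other observed variables agree with $x$.

\begin{proposition}\label{prop:uniform}
For each $\sigma\in(0,1)$ there is a constant $K=K(\beta,\sigma)$ with the following property. Let $I$ be a set of $s$ vertices which are pairwise non-adjacent in the moral graph of $G$. Let $x\in\{0,1\}^p$, and let $t_i\in(0,1)$ for $i\in I$. Then, for every $F\in\F_G$,
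\[
\int P(x)^s\prod_{i\in I}|c_i(P)-t_i|^{-\sigma}\,\Pi_F(dP)\le K^{p+h(F)}\prod_{i\in I}\min(t_i,1-t_i)^{-\sigma}.
\]
In particular, $\lambda_F(q)\ge s/2$ at every positive $q$.
\end{proposition}

We prove this in Section \ref{app:uniform}. The bound involves neither the arrows of $F$ nor the numbers of hidden states, and this is what allows us to sum it over infinitely many networks.

Give each network a prior probability $w_F$, and assume that
\begin{equation}\label{eq:weights}
w_F>0\ \text{ for all }F\in\F,\qquad \sum_{F\in\F}w_FK^{h(F)}<\infty\ \text{ for all }K>0.
\end{equation}
For example, the number of hidden variables may be Poisson, with any positive prior on the graph and the state spaces given this number. Let $\rho_n$ be the posterior probability of $\F_G$ after $n$ observations.

On $M(G)$, the function $c_i$ depends only on the entry $(i,x_{\pa(i)})$ and on the entries $(v,x_{\pa(v)})$ and $(v,x^i_{\pa(v)})$ for the children $v$ of $i$. We call these the entries \emph{used by} $c_i$.

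\begin{theorem}\label{thm:main}
Assume BDeu priors and \eqref{eq:weights}. Let $I$ be a set of $s$ vertices which are pairwise non-adjacent in the moral graph of $G$. Fix $x\in\{0,1\}^p$, and let $R$ be any set of table entries containing those used by $c_i$ for all $i\in I$. Assign dyadic rational values in $(0,1)$ to the entries in $R$. Then, for Lebesgue-almost all values of the remaining entries,
\[
\limsup_{n\to\infty}\frac{\log\rho_n}{\log n}<-\frac{s-\beta-2}{2}\qquad\text{almost surely.}
\]
If the values in $R$ are arbitrary rationals in $(0,1)$, the same holds with $\beta+3$ in place of $\beta+2$. If $R$ contains all the entries, there is no exceptional set of parameters.
\end{theorem}

A \emph{sink} is a vertex without children. Sinks are pairwise non-adjacent in the moral graph, and for a sink $i$ the function $c_i$ uses a single entry.

\begin{corollary}\label{cor:main}
Assume BDeu priors and \eqref{eq:weights}. Suppose that the moral graph of $G$ has at least $\beta+2$ pairwise non-adjacent vertices, and let $q\in M(G)$ be positive.
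\begin{enumerate}
\item[(a)] If all table entries of $q$ are dyadic, then $\rho_n\to0$ almost surely.
\item[(b)] Suppose that $G$ has $\lceil\beta+2\rceil$ sinks, and fix a dyadic value for the entry $(i,x_{\pa(i)})$ of each of them. Then $\rho_n\to0$ almost surely, for almost all values of the other entries.
\item[(c)] For all $q$ in a dense $G_\delta$ subset of $(0,1)^{d(G)}$, we have $\liminf_n\rho_n=0$ almost surely.
\item[(d)] For Lebesgue-almost all $q$ in $(0,1)^{d(G)}$, we have $\rho_n\to1$ almost surely.
\end{enumerate}
\end{corollary}

Both results are proved in Section \ref{app:main}. Part (d) is Doob's argument, and shows that the failure cannot be extended to a set of positive measure. The hypothesis on $G$ asks for three vertices when $\beta=1$, and for six when $\beta=4$. It holds for all large enough graphs of bounded degree. Nor is unfaithfulness to blame. The unfaithful parameters lie in a proper algebraic subset \citep{meek}, so the sets in (a) and (c) remain dense when they are removed.

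The connection with irrelevant alternatives is direct. Take a faithful $q$ as in (a), and let the candidates be all networks without hidden variables. The posterior accepts $M(G)$ and rejects the saturated model. Now add the single network $F^*$. No new model has been introduced, only a second description of one already rejected. Yet $M(G)$ now loses, and by Proposition \ref{prop:uniform} no finite collection of further descriptions of $M(G)$ will rescue it.

\section{Asymptotic analysis under diffuse priors}\label{sec:diffuse}

The construction above relies on large deterministic tables being cheap under BDeu. Under a diffuse prior, a function of $k$ bits stored in a table requires $2^k$ parameters to be set accurately. A circuit with small gates seems little better, since most functions need exponentially many gates.

However, if a layer of gates tolerates a fixed fraction of faults, each gate needs very little accuracy. The whole layer then contributes a bounded amount to $\lambda$, whatever its width. Reliable computation with faulty gates goes back to \citet{vonneumann}, and adversarial faults were studied by \citet{gs}. We use error reduction in the spirit of \citet{spielman}, with the expander encoding of \citet{abnnr}, to look up an arbitrary table in a number of layers linear in its number of inputs.

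\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold under diffuse priors. All hidden variables may be taken to be binary.
\begin{enumerate}
\item[(a)] For every $\ell\ge p$, the saturated model has a formulation $F$ with $\lambda_F(q)\le C\ell$ at every $q$ whose probabilities are positive multiples of $2^{-\ell}$.
\item[(b)] For every $L\ge1$ and every graph $G$ with $e(G)$ arrows, $M(G)$ has a formulation $F$ with $\lambda_F(q)\le C(e(G)+Lp)$ at every positive $q\in M(G)$ whose table entries are multiples of $2^{-L}$.
\end{enumerate}
\end{theorem}

Our lower bounds apply to all networks, with arbitrary hidden state spaces. For a function $f$ on $\{0,1\}^p$, let $\Inf_i(f)$ be the fraction of points $x$ with $f(x^i)\ne f(x)$. For positive $q\in M(G)$, write $f_v(x)=q_{v,x_{\pa(v)}}$ and
\[
\mathcal I_G(q)=\sum_{v\text{ a sink}}\ \sum_{i\in\pa(v)}\Inf_i(f_v).
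\]

\begin{theorem}\label{thm:lower}
Under diffuse priors, $\lambda_F(q)\ge p/2$ for every network $F$ and every positive $q$. If also $q\in M(G)$ and $F\in\F_G$, then $\lambda_F(q)\ge\mathcal I_G(q)/8$.
\end{theorem}

The proofs occupy Sections \ref{app:upper} and \ref{app:lower}. When $\ell=O(p)$, the two theorems show that the least learning coefficient among formulations of the saturated model is of order $p$ at every positive $\ell$-bit distribution.

Suppose next that every arrow of $G$ ends at a sink, that $L$ is bounded, and that the influences of the parents are bounded away from zero. The least learning coefficient among formulations of $M(G)$ is then of order $p+e(G)$. For such distributions, the part of the BIC penalty that no embedding can remove counts vertices and arrows, rather than parameters.

If the table entries are multiples of $2^{-L}$, then the joint probabilities are multiples of $2^{-Lp}$. Combining Theorem \ref{thm:upper}(a), Theorem \ref{thm:lower} and Lemma \ref{lem:mass} therefore gives the following.

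\begin{corollary}\label{cor:diffuse}
Let $q\in M(G)$ be positive, with table entries that are multiples of $2^{-L}$, and suppose that $\mathcal I_G(q)>8CLp$. Take any finite list of networks, with diffuse priors and positive weights, which contains the network of Theorem \ref{thm:upper}(a) for $\ell=Lp$. Then the posterior probability of $\F_G$ tends to zero almost surely.
\end{corollary}

For example, let $p/2$ fair coins be the parents of each of $p/2$ sinks, whose entries are $1/4$ or $3/4$ according to the parity of the parents. Then $L=2$ and $\mathcal I_G(q)=p^2/4$, so the corollary applies for large $p$.

\section{Discussion and conclusions}\label{sec:discussion}

The dependence of Bayes factors on the embedding can decide the limit of the posterior. Averaging as in \eqref{eq:weights} does not repair this. It brings in the networks $F^*$ for all denominators at once, and so produces failure on a dense set. The posterior for the distribution itself still concentrates at $q$. What goes wrong is the conclusion about independence, which is often the purpose of the analysis. Criteria that depend only on $M(F)$, such as maximised likelihood penalised by the dimension of the model, are unaffected by our constructions.

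These results have limits. The constants in our lower bounds on prior mass are extremely small, and we make no claim that the reversal is visible at practical sample sizes. The constant $C$ obtained in Theorem \ref{thm:upper} is enormous. Our networks are far from being trees, so the results do not cover selection within phylogenetic tree models. What they rule out is a general pointwise consistency theorem, or a general lower bound on the penalty proportional to the dimension, when hidden structure is unrestricted.

Three questions remain open. We do not know whether the moment condition in \eqref{eq:weights} can be dropped, or whether the threshold $\beta+2$ can be lowered for all graphs. Finally, under diffuse priors our bounds grow with the precision of the probabilities, so for a fixed graph they give failure only on a finite grid. It would be interesting to know whether failure on a dense set can occur for those priors too.

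\appendix
\section{Appendix}

Constants implicit in $O(\cdot)$, and the positive constant $c$, may depend on everything except $\eps$ and $n$.

\subsection{Proof of Lemma \ref{lem:mass}}\label{app:mass}

Let $\hat q$ be the empirical distribution. The integrand in $Z_n$ equals
\[
\exp\{n\KL(\hat q\|q)-n\KL(\hat q\|P)\}.
\]
By the law of the iterated logarithm, almost surely $\|\hat q-q\|_1^2=O(n^{-1}\log\log n)$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and $q$ is positive. So both terms in the exponent are $O(\log\log n)$, uniformly for $P\in\mathcal B(q,n^{-1/2})$. This gives the lower bound.

The integrand is at most $n^{o(1)}$ everywhere. Outside $\mathcal B(q,n^{-1/2}\log n)$, Pinsker's inequality gives $n\KL(\hat q\|P)\ge(\log n)^2/8$ for large $n$. This gives the upper bound. \qed

\subsection{Proof of Proposition \ref{prop:collapse}}\label{app:collapse}

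Say that a row is \emph{set} to a state if it gives that state probability at least $1-\eps$. For a Dirichlet row whose parameters sum to $\tau$, this event has probability at least $c\eps^\tau$. Under BDeu, the parameters of all rows of a vertex sum to $\beta$. So setting a fraction $f$ of its rows to prescribed states has probability at least $c\eps^{f\beta}$.

\emph{Step 1: a die from coins.} Put $\mathcal Y=\{0,\dots,m-1\}^p$ and $J=m^p$. If $m$ is a power of two, let $2^\ell=J$ and let $T$ be a bijection from $\{0,1\}^\ell$ to $\mathcal Y$.

Otherwise we use one further coin $V$, of bias $1/J$, as in \citet{feldman}. Choose $\ell$ with $2^\ell\ge J^2$, and put $a=\lfloor2^\ell/J\rfloor$. Choose numbers $k_y\in\{a,a+1\}$, for $y\in\mathcal Y$, with sum $2^\ell$. The numbers $k'_y=2^\ell-(J-1)k_y$ also have sum $2^\ell$. They are non-negative, because $a\ge J$ gives $(J-1)(a+1)\le aJ$. Let $T(\cdot,0)$ map $k_y$ points of $\{0,1\}^\ell$ to $y$, and let $T(\cdot,1)$ map $k'_y$ points to $y$. If $S$ is uniform on $\{0,1\}^\ell$ and independent of $V$, then $T(S,V)=y$ with probability
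\[
\frac{(J-1)k_y+k'_y}{J2^\ell}=\frac1J.
\]
In what follows, $V$ is omitted when $m$ is a power of two.

\emph{Step 2: the network.} Choose an integer $N\ge2^p$ with $2p\beta/N<2^{1-\ell}$. The hidden roots of $F^*$ are a variable $A$ with states $0,\dots,N-1$, the coin $V$, and a coin $U_z$ for each non-zero $z\in\{0,1\}^\ell$. For each observed vertex $v$ there is a hidden variable $Y_v$ with $m$ states, whose parents are all these roots. The parents of $X_v$ are its parents in $G$, together with $Y_v$ and $A$. Since $A$ has at least $2^p$ states and is a parent of every $X_v$, the model $M(F^*)$ is saturated.

\emph{Step 3: an event of large prior probability.} Let $R$ be a set of $r$ entries of $q$ which are multiples of $1/m$. Put $S=\sum_zU_z\,z$, computed modulo two. Consider the following conditions on the parameters.
\begin{enumerate}
\item[(i)] The row of $A$ is set to $0$. This has probability at least $c\eps^\beta$.
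\item[(ii)] For every $z$, $|\E(-1)^{U_z}|\le\eps^{2^{1-\ell}}$. There are $2^\ell-1$ coins, so this has probability at least $c\eps^{2-2^{1-\ell}}$.
\item[(iii)] If $V$ is present, its bias is within $\eps$ of $1/J$. This has probability at least $c\eps$.
\item[(iv)] Every row of every $Y_v$ with $A=0$ is set to the $v$th coordinate of $T(S,V)$. This has probability at least $c\eps^{p\beta/N}$.
\item[(v)] For $(v,a)\in R$ and each $y$, the row of $X_v$ with $X_{\pa(v)}=a$, $Y_v=y$ and $A=0$ is set to $1$ if $y<mq_{v,a}$, and to $0$ otherwise. This has probability at least $c\eps^{p\beta/N}$.
\item[(vi)] For $(v,a)\notin R$, the probabilities of $X_v=1$ in the corresponding $m$ rows have average within $\eps$ of $q_{v,a}$. This has probability at least $c\eps^{d(G)-r}$.
\end{enumerate}
For (vi), confine $m-1$ of the probabilities to a small fixed neighbourhood of $q_{v,a}$. The last must then lie in an interval of length $2m\eps$ on which its density is bounded below.

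The conditions concern different rows and so are independent. They hold together with probability at least $c\eps^b$, where
\[
b=d(G)-r+\gamma-2^{1-\ell}+2p\beta/N<d(G)-r+\gamma .
\]

\emph{Step 4: the observed distribution.} For non-zero $\xi\in\{0,1\}^\ell$, exactly $2^{\ell-1}$ vectors $z$ have odd inner product with $\xi$. So (ii) gives
\[
|\E(-1)^{\xi\cdot S}|=\prod_{z:\ \xi\cdot z\text{ odd}}|\E(-1)^{U_z}|\le\eps .
\]
By Fourier inversion, the law of $S$ is within $O(\eps)$ of uniform. A draw from the network can therefore be coupled, with failure probability $O(\eps)$, to an ideal draw. In the ideal draw $A=0$, the variable $S$ is uniform, $V$ has bias $1/J$, and the rows in (iv) and (v) are deterministic.

The $Y_v$ are then independent and uniform. Hence the ideal law of $X$ factorises according to $G$. Its entries equal those of $q$ in $R$, and are within $\eps$ of them outside $R$. Thus $\|P-q\|_1=O(\eps)$, and $2\lambda_{F^*}(q)\le b$. This proves (a).

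For (b), give each vertex $v$ its own copies of $A$, $V$ and the $U_z$. Use Step 1 with $J=m$ to generate $Y_v$ alone. Steps 3 and 4, applied to each vertex, give a contribution of less than $\gamma$ per vertex to the exponent. Summing out the hidden variables belonging to $v$ leaves a conditional distribution of $X_v$ given $X_{\pa(v)}$. Every such distribution occurs, since $X_v$ may ignore its hidden parents. So the model is $M(G)$. \qed

\subsection{Proof of Proposition \ref{prop:uniform}}\label{app:uniform}

We use the factorisation into confounded components of \citet{tp}. Delete from $F$ all arrows whose tail is observed, and call the connected components of the remaining graph \emph{blocks}. The \emph{scope} $S_B$ of a block $B$ consists of the observed vertices which lie in $B$ or are parents of a vertex of $B$.

Let $\Phi_B(x)$ be the product of the conditional probabilities of the vertices of $B$, summed over the hidden variables in $B$. A hidden vertex lies in the same block as all its children, so
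\[
P(x)=\prod_B\Phi_B(x).
\]
The factor $\Phi_B$ depends only on $x_{S_B}$ and on the tables of the vertices in $B$. It sums to one over the observed variables in $B$. In particular $0\le\Phi_B\le1$.

\begin{lemma}\label{lem:clique}
If $F\in\F_G$, then every scope is a clique in the moral graph of $G$.
\end{lemma}

\begin{proof}
Let $i,j\in S_B$ be distinct. If $B$ has no hidden vertex, it is a single vertex, and $i,j$ are adjacent in the moral graph of $F$. Otherwise, the hidden vertices of $B$ form a connected set in that moral graph, because parents of a common child are joined. Every observed vertex of $B$ has a hidden parent in $B$, so every element of $S_B$ is morally adjacent to this set.

In both cases, the moral graph of $F$ contains a path from $i$ to $j$ with no observed interior vertex. Every hidden vertex has an observed descendant. So by the moralisation criterion \citep{lauritzen}, $i$ and $j$ are not d-separated by the other observed vertices.

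For discrete networks, every conditional independence not implied by d-separation fails for some parameter values \citep{meek}. Hence some $P\in M(F)\subseteq M(G)$ makes $X_i$ and $X_j$ dependent given the other observed variables. This forces $i$ and $j$ to be adjacent in the moral graph of $G$.
\end{proof}

On the cone $|g|\le w$, define $\psi(g,w)=w^{1+\sigma}|g|^{-\sigma}$. We take $\psi(0,0)=0$, and $\psi(0,w)=\infty$ for $w>0$. The next lemma says that $\psi$ behaves almost like a convex function when averaged against a Beta law with a small parameter.

\begin{lemma}\label{lem:beta}
There is $K_1=K_1(\beta,\sigma)$ with the following property. Let $(g_u,w_u)$, for $0\le u\le1$, be an affine path in the cone, and write $\psi_u=\psi(g_u,w_u)$. If $U\sim\mathrm{Beta}(a,b)$ with $a+b\le\beta$, then
\[
\E\psi_U\le\Big(\frac b{a+b}+K_1a\Big)\psi_0+\Big(\frac a{a+b}+K_1a\Big)\psi_1 .
\]
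\end{lemma}

\begin{proof}
We may assume that $\psi_0$ and $\psi_1$ are finite. The density of $U$ is at most $\kappa/(u(1-u))$, where
\[
\kappa=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}=\frac{ab}{a+b}\cdot\frac{\Gamma(a+b+1)}{\Gamma(a+1)\Gamma(b+1)} .
\]
The ratio $\kappa/a$ is bounded in terms of $\beta$. Put $\Delta(u)=[\psi_u-(1-u)\psi_0-u\psi_1]_+$. It suffices to show that
\begin{equation}\label{eq:excess}
\int_0^1\Delta(u)\frac{du}{u(1-u)}\le K_2(\psi_0+\psi_1),
\end{equation}
where $K_2$ depends only on $\sigma$.

If $w_0=0$ or $w_1=0$, then $\Delta=0$ by homogeneity. Otherwise put $y_0=g_0/w_0$ and $y_1=g_1/w_1$, which are non-zero. Substitute $z=uw_1/w_u$, so that $1-z=(1-u)w_0/w_u$. This multiplies the odds by a constant, and so preserves the measure in \eqref{eq:excess}. With $y(z)=(1-z)y_0+zy_1$, we have
\[
\Delta=w_u\big[\,|y(z)|^{-\sigma}-(1-z)|y_0|^{-\sigma}-z|y_1|^{-\sigma}\big]_+ .
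\]
If $y_0$ and $y_1$ have the same sign, this vanishes by convexity. Otherwise we may assume, by the symmetry of \eqref{eq:excess}, that $|y_0|\le|y_1|$. Then $y(z)$ has a root $z_0\in(0,1/2]$.

For $z\le3/4$ we have $w_u\le4w_0$ and $|y(z)|=|y_0|\,|1-z/z_0|$. Therefore
\[
\Delta\le4\psi_0\big\{[\,|1-z/z_0|^{-\sigma}-1]_++z\big\}.
\]
This range contributes at most
\[
16\psi_0\Big(1+\int_0^2\big(|1-v|^{-\sigma}-1\big)\frac{dv}v\Big),
\]
and the integral is finite because $\sigma<1$.

For $z>3/4$ we have $w_u\le\frac43w_1$ and $|y(z)|\ge(2z-1)|y_1|$. Hence
\[
\Delta\le\tfrac43\psi_1\{(2z-1)^{-1}-z\}\le\tfrac{20}3(1-z)\psi_1 .
\]
This range contributes at most $3\psi_1$, which proves \eqref{eq:excess}.
\end{proof}

Write each row in stick-breaking coordinates, as $(u_1,(1-u_1)u_2,\dots)$. For a symmetric Dirichlet row with $r$ states and parameter $\alpha$, the $u_k$ are independent, with laws $\mathrm{Beta}(\alpha,(r-k)\alpha)$ for $1\le k<r$. Under BDeu, the two parameters of each coordinate sum to at most $\beta$. The first parameters of all the coordinates belonging to one vertex also sum to at most $\beta$.

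For $i\in I$, put
\[
\Psi_i=\prod_{B:\ i\in S_B}\Phi_B,\qquad w_i=\Psi_i(x)+\Psi_i(x^i),\qquad g_i=\Psi_i(x)-t_iw_i .
\]
The functions $g_i$ and $w_i$ are affine in each stick-breaking coordinate, and $|g_i|\le w_i$.

At a corner of the coordinate cube all rows are deterministic, so every $\Phi_B$ takes values in $\{0,1\}$. Moreover $\Phi_B(x)+\Phi_B(x^i)\le1$ for the block containing $i$. So at a corner, $(g_i,w_i)$ is one of $(0,0)$, $(1-t_i,1)$ and $(-t_i,1)$. In each case $\psi(g_i,w_i)\le\min(t_i,1-t_i)^{-\sigma}$.

Apply Lemma \ref{lem:beta} to the coordinates one after another. This bounds $\E\psi(g_i,w_i)$ by a weighted sum of corner values. The total weight is $\prod_j(1+2K_1a_j)$, where $a_j$ is the first Beta parameter of coordinate $j$. If the blocks in $\Psi_i$ contain $n_i$ vertices in total, we obtain
\[
\E\psi(g_i,w_i)\le K^{n_i}\min(t_i,1-t_i)^{-\sigma},\qquad K=e^{2K_1\beta}.
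\]

By Lemma \ref{lem:clique}, no scope contains two elements of $I$. So the pairs $(g_i,w_i)$ are independent, and $\sum_in_i\le p+h(F)$. Almost surely $P$ is positive, and then $c_i(P)-t_i=g_i/w_i$ and $w_i\ge P(x)$. Hence
\[
P(x)|c_i(P)-t_i|^{-\sigma}\le\psi(g_i,w_i).
\]
Multiplying over $i\in I$ and taking expectations proves the inequality.

Finally, take $t_i=c_i(q)$. On $\mathcal B(q,\eps)$ the integrand is at least $c\eps^{-\sigma s}$ for small $\eps$. Therefore $\Pi_F(\mathcal B(q,\eps))=O(\eps^{\sigma s})$ for every $\sigma<1$, and $\lambda_F(q)\ge s/2$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

Let $\Pi^+=\sum_{F\in\F_G}w_F\Pi_F$. This is a finite measure on the positive part of $M(G)$. Put $k=d(G)-|R|$, and let $\phi(P)\in(0,1)^k$ list the entries of $P$ outside $R$. The numbers $t_i=c_i(q)$ are determined by the values assigned in $R$.

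For $\sigma\in(0,1)$, let $\nu_\sigma$ be the image under $\phi$ of the measure
\[
P(x)^s\prod_{i\in I}|c_i(P)-t_i|^{-\sigma}\,\Pi^+(dP).
\]
By Proposition \ref{prop:uniform} and \eqref{eq:weights}, $\nu_\sigma$ is finite. By Lebesgue's differentiation theorem, for almost every $y\in(0,1)^k$ the ball of radius $\eps$ about $y$ has $\nu_\sigma$-measure $O(\eps^k)$. For $k=0$ this is just finiteness. Assume that $\phi(q)$ has this property for all rational $\sigma\in(0,1)$.

If $P\in M(G)\cap\mathcal B(q,\eps)$ and $\eps$ is small, then $P(x)\ge q(x)/2$, and both $c_i(P)-t_i$ and $\phi(P)-\phi(q)$ are $O(\eps)$. Hence $\Pi^+(\mathcal B(q,\eps))=O(\eps^{k+\sigma s})$. Letting $\sigma\to1$ in Lemma \ref{lem:mass}, we obtain
\[
Z_n(\Pi^+)\le n^{-(k+s)/2+o(1)}\qquad\text{almost surely.}
\]

Let $m\ge2$ be a common denominator of the values in $R$, chosen to be a power of two in the dyadic case. By Proposition \ref{prop:collapse}(a) and Lemma \ref{lem:mass}, there is $\eta>0$ such that $Z_n(\Pi_{F^*})\ge n^{-(k+\gamma)/2+\eta}$ for large $n$, almost surely. The theorem follows from
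\[
\rho_n\le\frac{Z_n(\Pi^+)}{w_{F^*}Z_n(\Pi_{F^*})}\le n^{-(s-\gamma)/2-\eta+o(1)} .
\]

Parts (a) and (b) of the corollary are special cases. For (c), note that $\E_q\rho_n$ is a polynomial in $q$. So each of the sets
\[
\mathcal O_j=\{q:\ \E_q\rho_n<1/j\text{ for some }n\ge j\}
\]
is open. By (a) and bounded convergence, each contains all dyadic points. Their intersection is therefore a dense $G_\delta$ set. On it, Fatou's lemma gives $\E_q\liminf_n\rho_n=0$.

For (d), recall that $M(G)$ is cut out of the simplex by the polynomial equations expressing its conditional independences. If $F\notin\F_G$, one of these polynomials is not identically zero in the parameters of $F$, so $\Pi_F(M(G))=0$. Thus $\rho_n$ is the posterior probability that $P\in M(G)$.

Under the joint law of $P$ and the data, $P$ is almost surely the limit of the empirical distributions. Martingale convergence gives $\rho_n\to\mathbf 1\{P\in M(G)\}$ under this law. The prior dominates $w_G\Pi_G$, which is equivalent to Lebesgue measure on the table entries. This proves (d). \qed

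\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A diffuse prior is within constant factors of the uniform one. Here and in Section \ref{app:lower} we may therefore take all rows to be independent and uniform. The \emph{distance} between two binary words is the fraction of positions in which they differ.

\begin{lemma}\label{lem:code}
There are absolute constants $A_0$ and $D_0$ such that for every $k\ge1$ there are maps
\[
\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^{A_0k},\qquad \mathrm{Dec}:\{0,1\}^{A_0k}\to\{0,1\}^k
\]
with the following properties. Each output bit of $\mathrm{Dec}$ depends on at most $D_0$ input bits. If $y$ is within distance $1/16$ of $\mathrm{Enc}(a)$, then $\mathrm{Dec}(y)$ is within distance $1/64$ of $a$.
\end{lemma}

\begin{proof}
We follow the construction of \citet{abnnr}. Let $D=1024$. By \citet{mss}, there is a $D$-regular bipartite multigraph with $k$ vertices on each side whose biadjacency matrix has norm at most $2\sqrt{D-1}$ on vectors with zero sum.

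Place the bits of $a$ on the left vertices. Each right vertex collects the $D$ bits along its edges and stores all $2^D$ of their linear combinations modulo two. The stored bits form $\mathrm{Enc}(a)$. Two different stored words at a right vertex have distance $1/2$. To decode, replace the word at each right vertex by a nearest valid word. Each left vertex then takes a majority vote over its $D$ edges. Thus we may take $A_0=2^D$ and $D_0=D2^D$.

Call a right vertex \emph{spoiled} if at least a quarter of its bits are wrong. The others are decoded correctly, and the spoiled ones form a fraction $\mu\le1/4$. Let $f_j$ be the fraction of edges at the left vertex $j$ that lead to spoiled vertices. The spectral bound gives
\[
\sum_j(f_j-\mu)^2\le\frac4D\,\mu(1-\mu)k\le\frac kD .
\]
A wrong vote requires $f_j\ge1/2$. This happens for at most $16k/D=k/64$ vertices.
\end{proof}

\emph{Encoding a table.} For $T:\{0,1\}^j\to\{0,1\}$, define a word $E_j(T)$ of length $k_j=(2A_0)^j$ recursively. For $j=0$ it is the single value of $T$. For $j\ge1$ put
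\[
E_j(T)=\mathrm{Enc}\big(E_{j-1}(T(0,\cdot)),\,E_{j-1}(T(1,\cdot))\big).
\]
Let $\mathrm{Dec}^0$ and $\mathrm{Dec}^1$ be the two halves of the output of the decoder. If $y$ is within distance $1/16$ of $E_j(T)$, then $\mathrm{Dec}^b(y)$ is within distance $1/32$ of $E_{j-1}(T(b,\cdot))$.

\emph{Layers.} A \emph{layer of level $j$} consists of $k_j$ hidden binary vertices. The vertices of a \emph{top} layer are roots, and their intended values form $E_j(T)$. Any other layer, of level $j-1$, is attached to one layer of level $j$ and has a \emph{selector} $b$. The selector is either a constant or a binary vertex of the network. The intended values of the layer form $\mathrm{Dec}^b(y)$, where $y$ is the actual word in the layer above. Each vertex therefore needs at most $2D_0+1$ parents. The graph does not depend on $T$.

In a layer of $k$ vertices put $t=\lfloor k/32\rfloor+1$. Require every row to give the intended value probability at least $1-\eps^{1/t}$. The layer has at most $2^{2D_0+1}k$ rows, and $k/t\le32$. So this requirement has prior probability at least
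\[
\eps^{C_0},\qquad C_0=32\cdot2^{2D_0+1}.
\]

Given their parents, the vertices of the layer are independent. Hence the probability that at least $t$ of them depart from their intended values is at most $2^k\eps$. Outside an event of probability $O(\eps)$, every layer is therefore within distance $1/32$ of its intended word. By induction, every layer is then within distance $1/16$ of the encoding of the subtable specified by the selectors leading to it. A layer of level zero is a single bit, so it holds the selected value of $T$ exactly.

\emph{Part (a).} The distribution $q$ is the image of the uniform distribution under some map $\{0,1\}^\ell\to\{0,1\}^p$. Let $T(u,i)$ be the $i$th coordinate of the image of $u$. Here $i$ is written with $\lceil\log_2p\rceil$ bits, and $T$ is zero at unused indices.

Start with a top layer for $T$. Follow it by a chain of $\ell$ layers, whose selectors are $\ell$ hidden binary roots. Below the chain, attach a binary tree of at most $4p$ layers with constant selectors, corresponding to the bits of $i$. Let $Y_i$ be the layer of level zero for the index $i$.

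Give $X_i$ two parents. One is $Y_i$. The other is a hidden binary vertex $Y'_i$, whose parents are $X_1,\dots,X_{i-1}$. The model is saturated, since each $X_i$ may copy $Y'_i$.

Impose the requirements above on all layers. Require also that each selector root has bias within $\eps$ of $1/2$, and that the four rows of each $X_i$ copy $Y_i$ with probability at least $1-\eps$. Nothing is required of $Y_i'$. Then $\|P-q\|_1=O(\eps)$, so
\[
2\lambda_F(q)\le C_0(1+\ell+4p)+\ell+4p .
\]
Since $\ell\ge p$, this proves (a). Deleting vertices without observed descendants changes neither the model nor $\Pi_F$.

\emph{Part (b).} For each $v$ choose $T_v(a,u)$, with $a\in\{0,1\}^{\pa(v)}$ and $u\in\{0,1\}^L$, whose average over $u$ is $q_{v,a}$. Give $v$ its own top layer and its own chain of $|\pa(v)|+L$ layers, ending in $Y_v$. The selectors are the observed parents of $v$ and $L$ hidden roots used only for $v$.

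Define $X_v$ and $Y_v'$ as before, except that the parents of $Y'_v$ are now $X_{\pa(v)}$. No hidden variable is shared between observed vertices, so the model is $M(G)$. The same requirements give
\[
2\lambda_F(q)\le C_0(e(G)+Lp+p)+Lp+4p,
\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\sigma\in(0,1)$. An affine function $g$ on $[0,1]$ satisfies $\int|g|^{-\sigma}\le K_3(\max|g|)^{-\sigma}$, where $K_3$ depends only on $\sigma$. Suppose that $g$ is affine in each of $k$ variables. Integrating one variable at a time gives $\int_{[0,1]^k}|g|^{-\sigma}\le K_3^k|g(y)|^{-\sigma}$ for any point $y$ of the cube.

The stick-breaking coordinates of a uniform row have bounded densities. So for any function $g$ which is affine in each of a fixed set of independent uniform rows, Markov's inequality gives
\begin{equation}\label{eq:small}
\Pr(|g|\le\eps)\le K_4\Big(\frac{\eps}{\max|g|}\Big)^\sigma,
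\end{equation}
where $K_4$ does not depend on $g$.

\emph{The first bound.} Number the observed variables in a topological order of $F$, and condition on the tables of all hidden vertices. The probability $P(X_i=1)$ does not depend on the tables of $X_{i+1},\dots,X_p$. As a function of the table of $X_i$, it is affine and takes both values $0$ and $1$. Apply \eqref{eq:small} successively to $P(X_i=1)-q(X_i=1)$ for $i=1,\dots,p$. This gives $\Pi_F(\mathcal B(q,\eps))=O(\eps^{\sigma p})$, and hence $2\lambda_F(q)\ge p$.

\emph{The second bound.} We may assume that $q\in M(F)$, since $M(F)$ is compact and otherwise $\lambda_F(q)=\infty$. For positive $P\in M(F)$, the factors of Section \ref{app:uniform} are identified by
\[
\Phi_B(x)=\prod_{i\in B\text{ observed}}P(x_i\mid x_1,\dots,x_{i-1});
\]
see \citet{tp}. Indeed, the ancestral subnetwork of $X_1,\dots,X_i$ differs from that of $X_1,\dots,X_{i-1}$ only in the block of $X_i$, so the product telescopes. Let $\Phi_B^*$ be the factors at $q$. On $\mathcal B(q,\eps)$ we then have $\Phi_B-\Phi_B^*=O(\eps)$.

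Fix $x$. Let $N(x)$ be the number of pairs $(B,i)$ with $i\in S_B\setminus B$ and $\Phi^*_B(x^i)\ne\Phi^*_B(x)$. We claim that
\begin{equation}\label{eq:sens}
2\lambda_F(q)\ge N(x).
\end{equation}

Call a row a \emph{base row} if its observed parents take their values in $x$. The \emph{$(B,i)$-rows} are the rows of the children of $i$ in $B$ whose observed parents take their values in $x^i$. These sets of rows are disjoint for different pairs, and are disjoint from the base rows. The value $\Phi_B(x)$ depends only on base rows. The value $\Phi_B(x^i)$ depends only on base rows and $(B,i)$-rows. If each $(B,i)$-row equals the corresponding base row, then $\Phi_B(x^i)=\Phi_B(x)$.

Condition on base rows for which all $\Phi_B(x)-\Phi_B^*(x)$ are $O(\eps)$, as is necessary for $P\in\mathcal B(q,\eps)$. For each pair counted by $N(x)$, regard $\Phi_B(x^i)-\Phi_B^*(x^i)$ as a function of the $(B,i)$-rows. Its maximum modulus is at least $|\Phi^*_B(x)-\Phi_B^*(x^i)|-O(\eps)$, which is bounded away from zero. These functions are conditionally independent. So \eqref{eq:small} gives $\Pi_F(\mathcal B(q,\eps))=O(\eps^{\sigma N(x)})$, which proves \eqref{eq:sens}.

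Average \eqref{eq:sens} over $x$. Each observed vertex lies in exactly one block, so
\begin{equation}\label{eq:total}
\sum_B\sum_{i=1}^p\Inf_i(\Phi_B^*)\le2\lambda_F(q)+p\le4\lambda_F(q).
\end{equation}

Now let $v$ be a sink of $G$ and $i\in\pa(v)$, and suppose that $f_v(x^i)\ne f_v(x)$. Write $x^{iv}$ for $x$ with both coordinates flipped. The cross ratio $q(x)q(x^{iv})/\{q(x^i)q(x^v)\}$ differs from one. So the same cross ratio differs from one for some factor $\Phi^*_B$. For this block $v\in S_B$, and flipping $i$ changes $\Phi_B^*$ either at $x$ or at $x^v$. Hence
\[
\Inf_i(f_v)\le2\sum_{B:\ v\in S_B}\Inf_i(\Phi_B^*).
\]
By Lemma \ref{lem:clique}, a scope contains at most one sink of $G$. Summing over $v$ and $i$, and using \eqref{eq:total}, gives $\mathcal I_G(q)\le8\lambda_F(q)$. \qed

\end{document}
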